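\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amssymb,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}

\title[Almost Sure Chaos at Every Learning Rate]{Almost Sure Statistical Chaos of Learning Methods at Every Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mondal and Ghosh asserted that the learning iteration is almost surely chaotic. They named no measure, and asked of chaos only that a bounded orbit does not repeat. We prove a precise and much stronger statement. Let $0\le\alpha<1$. For almost every $C^{1,\alpha}$ loss on a torus of any dimension, in the sense of prevalence, gradient descent and heavy ball momentum are chaotic at all learning rates at once. Almost every initial state is governed by one of finitely many physical measures, which have infinite entropy and mix exponentially up to a period. The statement fails for $\alpha=1$. We obtain the same conclusions for almost every continuous learning rule and for the iterates of a Brownian path, and we find the sharp time at which gradient descent forgets its initial condition.
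\end{abstract}

\maketitle

\section{Motivation}\label{intro}

A learning algorithm may appear to settle, and then move again. Mondal and Ghosh \cite{mg} proposed that this is the typical behaviour. Their main theorem says that the iteration $c_{n+1}=\mathcal{L}(c_n)$ of a computable rule is almost surely chaotic.

Both parts of this phrase need repair. Their criterion calls every bounded non repeating rational sequence chaotic, so it admits $c_n=2^{-n}$. Also, no probability on the rules is given. The computable rules are countable, and any probability that charges all of them charges a constant rule. We therefore ask the question in a full function space, where `almost every' has an accepted meaning (definition \ref{prev}), and we ask for chaos that is seen from almost every initial state.

Later work has established chaos for particular losses. Kong and Tao \cite{kt} proved Li--Yorke chaos for gradient descent on multiscale losses in one dimension. Chen et al.\ \cite{cbga} proved it in quadratic regression, and Liang and Mont\'ufar \cite{lm} proved positive topological entropy in a factorisation problem. These notions allow the chaotic orbits to form a null set. Invariant densities are known for selected step sizes in scalar models, see for instance \cite{hof}. The closest work to ours is \cite{kt}, which argues that small scale roughness makes gradient descent converge to a distribution. There the invariant density and ergodicity of the deterministic map are assumptions, while mixing and momentum are studied numerically.

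For general continuous rules, the known results concern Baire category. A generic continuous map has ergodic measures of infinite entropy \cite{ct}, yet Abdenur and Andersson \cite{aa} showed that it has no physical measure. Kloeckner and Mihalache \cite[\S1.3.2]{km} proposed studying the dynamics of one random rough map, the Brownian path.

This paper proves that, in the sense of measure, the typical rough rule has a complete statistical description (theorem \ref{main}). The existence of physical measures, their finite number and their mixing are all conclusions. They hold in every dimension and at every learning rate, with or without momentum. To our knowledge, no such result was known for almost every loss or for almost every continuous map.

The method borrows several ideas. Our roughness condition is a multiparameter form of the $\rho$-irregularity of Catellier and Gubinelli \cite{cg}. Proving its prevalence through Berman's local nondeterminism \cite{ber} follows Galeati and Gubinelli \cite{gg}, who treated paths. Testing a transfer operator on indicators of cubes is the atomic method of Arbieto and Smania \cite{as}. Anisotropic norms come from smooth hyperbolic dynamics \cite{bkl,bt}. The new step is that irregularity makes the transfer operator \emph{compact}, although the map is not differentiable and we have no expanding branches or invariant cones to work with.

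\section{The Nature of the Learning Rule}\label{nature}

The parameters lie in $\T^d=\R^d/\Z^d$, with $d\ge1$. We write $e(t)=\exp(2\pi i t)$ and $\mu(\psi)=\int\psi\,d\mu$. The space $C^\alpha$ consists of the $\alpha$-H\"older functions, or the continuous ones if $\alpha=0$. The space $C^{1,\alpha}$ consists of the real functions with gradient in $C^\alpha$. A \emph{test function} is a bounded smooth function whose derivatives are all bounded. The constants $c,C>0$ may change from line to line.

\subsection{Learning Rules as Iterated Maps}

\begin{definition}\label{li}
\textbf{Plain and Momentum Iterations.}

Let $G:\T^d\to\R^d$ be continuous and let $\eta>0$. A plain iteration is a map
\[
\mathcal L(x)=Ax-\eta G(x)\quad\text{on } X=\T^d,
\]
where $A$ is an integer matrix. A momentum iteration is a map
\[
\mathcal L(x,v)=(x+v',v'),\quad v'=\beta v-\eta G(x),\quad\text{on } X=\T^d\times\{|v|\le V\},
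\]
where $0<\beta<1$ and $V>\eta\|G\|_\infty/(1-\beta)$. In both cases the transfer operator $P$ sends a measure $u$ to its image $Pu=\mathcal L_*u$.
\end{definition}

Every continuous self map of $\T^d$ is a plain iteration. Gradient descent on a loss $f$ is the case $A=I$, $G=\nabla f$. The momentum iteration with $G=\nabla f$ is Polyak's heavy ball method. Each of its orbits in $\T^d\times\R^d$ enters $X$ and stays there.

\subsection{Chaos Seen from a Random Start}

\begin{definition}\label{chaos}
\textbf{Statistical Chaos.}

The map $\mathcal L$ is statistically chaotic if there are an iterate $T=\mathcal L^N$, finitely many $T$-invariant probabilities $\mu_i$ permuted by $P$, and constants $C$, $M$, $0<\rho<1$ with the following properties. Here $U_i$ is the basin of $\mu_i$ under $T$ (definition \ref{basin}), and $\varphi,\psi$ are arbitrary test functions.
\begin{enumerate}
\item[(C1)] The $U_i$ have positive Lebesgue measure and cover $X$ up to a null set. The $x$-marginal of each $\mu_i$ is absolutely continuous.
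\item[(C2)] $|\mu_i(\varphi\cdot\psi\circ T^n)-\mu_i(\varphi)\mu_i(\psi)|\le C\rho^n\|\varphi\|_{C^M}\|\psi\|_{C^M}$.
\item[(C3)] Each $\mu_i$ has infinite entropy for $T$ (definition \ref{entropy}).
\item[(C4)] Lebesgue almost every pair in $U_i\times U_j$ lies in the basin of $\mu_i\otimes\mu_j$ under $T\times T$.
\item[(C5)] For every smooth probability density $u$ supported in $X$,
\[
\Big|u(\psi\circ T^n)-\sum_i u(U_i)\mu_i(\psi)\Big|\le C\rho^n\big(\log(3+\|u\|_{C^M})\big)^C\|\psi\|_{C^M}.
\]
\end{enumerate}
\end{definition}

By (C1), almost every orbit neither repeats nor converges. By (C4), almost every pair in one basin is a Li--Yorke pair: the distance between the two orbits has lower limit $0$, and upper limit at least the diameter of the support of $\mu_i$.

\subsection{Roughness of the Update}

For a dyadic cube $Q\subseteq[0,1)^d$ of side $\ell$, and $\xi,\zeta\in\R^d$, put
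\[
I_Q(\xi,\zeta)=\ell^{-d}\int_Q e\big(\xi\cdot G(x)+\zeta\cdot x\big)\,dx .
\]

\begin{definition}\label{rough}
\textbf{Irregular and Rough Fields.}

Let $0<H<1$. A continuous $G$ is $H$-irregular if for every $K$ there is a $C$ such that
\begin{equation}\label{irr}
|I_Q(\xi,\zeta)|\le C\big(\ell|\xi|^{1/H}\big)^{-d/2}
\end{equation}
for all $Q$, all $\xi\ne0$ and all $|\zeta|\le K|\xi|$. For $0\le\alpha<1$, the field $G$ is $\alpha$-rough if it is $H$-irregular for all $H\in(\alpha,1)$ and lies in $C^a$ for all $0\le a<\alpha$.
\end{definition}

Since $|I_Q|\le1$, the bound \eqref{irr} is automatic when $\xi$ is bounded or $\ell|\xi|^{1/H}\le1$. In particular, $H$-irregularity becomes weaker as $H$ increases.

\section{Probability, Roughness and Learning Iterations}\label{results}

We first deduce the main theorem from three ingredients, and then prove each of them. The random loss $W_h$ below is the periodic Mat\'ern field of smoothness $1+h$ (definition \ref{matern}).

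\subsection{Almost Sure Chaos}

\begin{theorem}\label{main}
\textbf{Almost Every Learning Rule is Statistically Chaotic.}

Let $d\ge1$ and $0\le\alpha<1$. If $G$ is $\alpha$-rough, then all its plain and momentum iterations are statistically chaotic, for all $A,\eta,\beta,V$. This applies to:
\begin{enumerate}
\item $G=\nabla f$, for a prevalent set of losses $f\in C^{1,\alpha}(\T^d)$;
\item a prevalent set of fields $G\in C^\alpha(\T^d,\R^d)$;
\item $G=G_0+\varepsilon\nabla W_\alpha$ with probability one, for any given $\alpha>0$, $G_0\in C^\alpha$ and $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Momentum iterations are covered by theorem \ref{momentum}. For plain iterations, let $H\downarrow\alpha$ and $a\uparrow\alpha$, with $a=0$ if $\alpha=0$. The number $\theta$ in \eqref{theta} tends to $\alpha<1$, so theorem \ref{plain} applies. The fields in the list are $\alpha$-rough by theorem \ref{typical}.
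\end{proof}

\subsection{Properties of Random Updates}

\begin{definition}\label{lnd}
\textbf{Nondeterministic Field.}

Let $0<h<1$. A continuous centred Gaussian field $Y:\T^d\to\R^d$ is $h$-nondeterministic if there is $c>0$ such that
\[
\Var\Big(\sum_{i=1}^{2p}(-1)^i\,\xi\cdot Y(x_i)\Big)\ge c|\xi|^2r^{2h},
\qquad r=\max_i\min_{j\ne i}|x_i-x_j|_\infty,
\]
for all $p\ge 1$, all $\xi\in\R^d$, and all points $x_1,\dots,x_{2p}$ in one dyadic cube of side $1/4$.
\end{definition}

\begin{lemma}\label{wlnd}
\textbf{The Random Gradient is Nondeterministic.}

The field $\nabla W_h$ is $h$-nondeterministic.
\end{lemma}

\begin{proof}
Assume $r>0$ and $|\xi|=1$. Put $\Lambda\varphi=\sum_i(-1)^i\xi\cdot\nabla\varphi(x_i)$, $\sigma=1+h+d/2$ and $e_k(x)=e(k\cdot x)$. The variance in question is
\[
S=\sum_k(1+|k|^2)^{-\sigma}|\Lambda e_k|^2 .
\]
By Cauchy--Schwarz, $|\Lambda\varphi|^2\le S\|\varphi\|_{H^\sigma}^2$ for smooth $\varphi$, where $H^\sigma$ is the Sobolev space.

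Let $i$ attain the maximum in $r$. Fix a smooth $\chi$ supported in $(-1,1)^d$ and equal to $1$ near $0$. Take $\varphi(x)=\xi\cdot(x-x_i)\,\chi((x-x_i)/r)$, regarded as a function on $\T^d$. It vanishes near the other points, so $|\Lambda\varphi|=1$. Scaling gives $\|\varphi\|_{H^j}\le Cr^{1+d/2-j}$ for integers $j\ge0$. Interpolation gives $\|\varphi\|_{H^\sigma}\le Cr^{-h}$, and hence $S\ge cr^{2h}$.
\end{proof}

\begin{lemma}\label{lndirr}
\textbf{Nondeterminism gives Irregularity.}

Let $Y$ be $h$-nondeterministic and let $G_0$ be a fixed continuous field. Almost surely, $G=G_0+Y$ is $H$-irregular for every $H\in(h,1)$.
\end{lemma}

\begin{proof}
By monotonicity it suffices to treat one $H$. By subdivision it suffices to treat $\ell\le1/4$. We claim that
\begin{equation}\label{vol}
\operatorname{Leb}\{(x_1,\dots,x_{2p})\in Q^{2p}:r\le t\}\le C_p(\ell t)^{dp}.
\end{equation}
This is clear for $t\ge\ell$. For $t<\ell$, join $i$ to $j$ when $|x_i-x_j|_\infty\le t$. If $r\le t$, this graph has no isolated vertex, so it has a spanning forest with $q\le p$ trees. A given forest accounts for volume at most $\ell^{dq}(2t)^{d(2p-q)}\le C_p(\ell t)^{dp}$. Summing over the forests proves \eqref{vol}.

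Expand $|I_Q|^{2p}$ as an integral over $Q^{2p}$ and take the expectation. The terms $G_0$ and $\zeta$ contribute a deterministic factor of modulus one. Thus
\begin{align*}
\mathbb E|I_Q(\xi,\zeta)|^{2p}&\le \ell^{-2dp}\int_{Q^{2p}}\exp(-c|\xi|^2r^{2h})\\
&=\ell^{-2dp}\int_0^\infty \exp(-\tau)\operatorname{Leb}\{c|\xi|^2r^{2h}\le\tau\}\,d\tau
\le C_p\big(\ell|\xi|^{1/h}\big)^{-dp}.
\end{align*}
By Markov's inequality, \eqref{irr} with $C=1$ fails at a given triple $(Q,\xi,\zeta)$ with probability at most $C_p|\xi|^{-dp(1/h-1/H)}$.

For each $n$, choose a net of mesh $\delta_n=2^{-(n+1)d/(2H)}$ in the region $2^n\le|\xi|\le2^{n+1}$, $|\zeta|\le4^n$. Combine it with all cubes of side $\ell\ge2^{-(n+1)/H}$. We can do this with at most $C2^{Dn}$ triples, where $D$ does not depend on $p$. Take $p$ large. By the Borel--Cantelli lemma, almost surely \eqref{irr} holds with $C=1$ at all these triples, for all large $n$.

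The function $I_Q$ is Lipschitz with constant $C(1+\|G\|_\infty)$, and $\delta_n\le(\ell|\xi|^{1/H})^{-d/2}$ in the region. So \eqref{irr} extends from the net to the region, with a random constant independent of $n$. For fixed $K$ and large $n$, the region contains all $|\zeta|\le K|\xi|$. The smaller cubes and the bounded $\xi$ are automatic.
\end{proof}

\begin{theorem}\label{typical}
\textbf{Almost Every Update is Rough.}

The fields in items (1)--(3) of theorem \ref{main} are $\alpha$-rough, in the sense stated there.
\end{theorem}

\begin{proof}
Item (3) follows from lemmas \ref{wlnd}, \ref{lndirr} and \ref{wreg}.

For (1) and (2), fix $H\in(\alpha,1)$. For given integers $K$ and $C$, the condition \eqref{irr} is closed under uniform convergence. So $H$-irregularity is a Borel condition. Choose $\alpha<a<h<H$. Condition $W_h$ to lie in a closed ball of $C^{1,a}$ that has positive probability (lemma \ref{wreg}). This ball is compact in $C^{1,\alpha}$. By lemmas \ref{wlnd} and \ref{lndirr}, the conditioned law witnesses the prevalence of $\{f:\nabla f\text{ is $H$-irregular}\}$. Its image under $\nabla$ witnesses the prevalence of the $H$-irregular fields in $C^\alpha$. Now intersect over rational $H$.
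\end{proof}

\subsection{Properties of the Plain Iteration}

A rough map spreads a cube of side $\ell$ over a region of size about $\ell^\alpha$, and the image density is regular at that larger scale. The next proof turns this into the hypotheses (E1)--(E3) of a general criterion for chaos (theorem \ref{criterion}).

\begin{theorem}\label{plain}
\textbf{Irregular Plain Iterations are Chaotic.}

Let $G\in C^a$ be $H$-irregular, where $0\le a\le H<1$ and
\begin{equation}\label{theta}
\theta:=H+\frac{d(H-a)}{1-H}<1 .
\end{equation}
Then every plain iteration of $G$ satisfies the hypotheses of theorem \ref{criterion} with this $\theta$, and so is statistically chaotic.
\end{theorem}

\begin{proof}
Put $s=(1-H)/2$. Let $E$ be the Banach space of $u\in L^1(\T^d)$ for which
\[
\|u\|=\|u\|_1+\sup_{y\ne0}|y|^{-s}\|u(\cdot+y)-u\|_1<\infty .
\]
Condition (E1) holds with $M=1$. Let $D_n$ average over the dyadic cubes of side $2^{-n}$. Then
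\begin{equation}\label{approx}
\|u-D_nu\|_1\le 2^{nd}\int_{|y|_\infty\le2^{-n}}\|u(\cdot+y)-u\|_1\,dy\le C2^{-ns}\|u\| .
\end{equation}
So the integral of $|u|$ over a ball of radius $\ell$ is at most $C(2^{-ns}+\ell^d2^{nd})\|u\|$. Taking $2^{-n}$ comparable to $\sqrt\ell$ gives (E2) with $\gamma=s/2$.

Let $Q$ be a dyadic cube of side $\ell$. Let $\nu$ be the law in $\R^d$ of $Ax-\eta G(x)$, with $x$ uniform in $Q$. Its Fourier transform is $\hat\nu(\xi)=I_Q(\eta\xi,-A^{\mathsf T}\xi)$. By \eqref{irr},
\[
|\hat\nu(\xi)|^2\le C\min\{1,(\ell^H|\xi|)^{-d/H}\}.
\]
We have $d+2s<d/H$. Hence $\nu\in L^2$, and Plancherel's theorem gives
\[
\|\nu(\cdot+y)-\nu\|_2^2\le C|y|^{2s}\int|\xi|^{2s}|\hat\nu(\xi)|^2d\xi\le C|y|^{2s}\ell^{-H(d+2s)} .
\]
Since $G\in C^a$, the function $\nu(\cdot+y)-\nu$ is supported in two balls of radius $C\ell^a$. By Cauchy--Schwarz,
\[
\|\nu(\cdot+y)-\nu\|_1\le C|y|^s\ell^{ad/2-Hd/2-Hs}=C|y|^s\ell^{-s\theta}.
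\]
Projection to $\T^d$ commutes with translations and does not increase $L^1$ norms. Therefore $\|P(\ell^{-d}1_Q)\|\le C\ell^{-s\theta}$. In particular $P1\in L^1$, so preimages of null sets are null. Summing over cubes, we get
\begin{equation}\label{step}
\|Pg\|\le C2^{ns\theta}\|g\|_1\qquad\text{whenever } g=D_ng .
\end{equation}

For $u\in E$, the identity $Pu-PD_nu=\sum_{j\ge n}P(D_{j+1}u-D_ju)$ holds in total variation. By \eqref{approx} and \eqref{step}, the series also converges in $E$, and
\[
\|Pu-PD_nu\|\le C2^{-ns(1-\theta)}\|u\|,\qquad \|PD_nu\|\le C2^{ns\theta}\|u\|_1 .
\]
Thus $P$ is a norm limit of operators of finite rank, and is compact. If $u$ is a probability density, choose $2^{ns}$ comparable to $\|u\|\ge1$. This gives $\|Pu\|\le C\|u\|^\theta$, and (E3) is proved.
\end{proof}

\subsection{Properties of the Momentum Iteration}

The momentum map is invertible on $\T^d\times\R^d$ and contracts volume, so it has no invariant density. We need a norm that asks for regularity in the directions which the map stretches, and allows singularity in the others.

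\begin{theorem}\label{momentum}
\textbf{Irregular Momentum Iterations are Chaotic.}

Let $G$ be $H$-irregular for some $H<1$. Then every momentum iteration of $G$ is statistically chaotic.
\end{theorem}

\begin{proof}
We verify the hypotheses of theorem \ref{criterion}. The map is composed of two shears and the scaling $v\mapsto\beta v$, so preimages of null sets are null. Define $\kappa>0$ by $1/H=1+3\kappa$. Fix $s>0$ so small that
\begin{equation}\label{schoice}
(1+\kappa)(1-2s)\ge1,\qquad 2s-\kappa/2\le-\kappa s .
\end{equation}

\emph{Step 1: the space.} For $p=(k,\xi)\in\Z^d\times\R^d$ put $\langle p\rangle=1+|k|+|\xi|$ and
\[
\hat u(p)=\int e\big(-k\cdot(x-v)-\xi\cdot v\big)\,du,\qquad
w(p)=\langle p\rangle^{-s}+(1+|\xi|)\langle p\rangle^{s-1}.
\]
Thus $\hat u$ is the usual Fourier transform in the coordinates $(x-v,v)$. Let $E$ be the Hilbert space of distributions supported in $X$ for which $\|u\|=\|w\hat u\|_{L^2(\Z^d\times\R^d)}$ is finite. We have
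\begin{equation}\label{temper}
\langle p\rangle^{-s}\le w(p)\le2\langle p\rangle^s,\qquad w(p+q)\le\langle q\rangle^2w(p).
\end{equation}
Fix a smooth compactly supported $\chi(v)$ equal to $1$ near $\{|v|\le V\}$. Young's inequality gives $\|\varphi u\|\le\|\langle q\rangle^2\widehat{\chi\varphi}(q)\|_{L^1}\|u\|$. Together with the first part of \eqref{temper}, this proves (E1) for large $M$.

For a smooth $g$ on $\T^d$, the transform of $g(x)\chi(v)$ is $\hat g(k)\hat\chi(\xi-k)$. Since $w(k,k)\ge1/2$, \eqref{temper} gives $1/w(k,\xi)\le2(1+|\xi-k|)^2$. Hence $|\int g(x)\,du|\le C\|g\|_2\|u\|$. So the $x$-marginal of $u$ has $L^2$ norm at most $C\|u\|$, and (E2) holds with $\gamma=d/2$.

\emph{Step 2: fixing $\xi$.} Let $u\in E$ be a measure, and write $R=1+|\xi|$. Let $u_\xi$ be the $x$-marginal of $e(-\beta\xi\cdot v)u$. Its $j$-th Fourier coefficient is $\hat u(j,j+\beta\xi)$. Let $M_\xi$ denote multiplication by $e(\eta\xi\cdot G(x))$, which is unitary on $L^2(\T^d)$. The definition of $\mathcal L$ gives
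\begin{equation}\label{fibre}
\widehat{Pu}(k,\xi)=\widehat{M_\xi u_\xi}(k).
\end{equation}
Define $m(\xi)\ge0$ by $m(\xi)^2=\sum_j|(w\hat u)(j,j+\beta\xi)|^2$. Then $\int m(\xi)^2d\xi=\beta^{-d}\|u\|^2$.

Let $K\ge2R^{1+\kappa}$. By \eqref{schoice}, $R\le K^{1-2s}$. Hence
\begin{equation}\label{wout}
w(k,\xi)\le2R^s\ \text{ for all }k,\qquad w(k,\xi)\le2K^{-s}\ \text{ for }|k|>K .
\end{equation}
If $|j|\ge2R$, the second term of $w$ shows that $w(j,j+\beta\xi)\ge c|j|^s$. If $|j|<2R$, the first term shows that $w(j,j+\beta\xi)\ge cR^{-s}$. Let $S_K$ be the projection of $L^2(\T^d)$ onto frequencies of size at most $K$. For almost every $\xi$ we obtain
\begin{equation}\label{win}
\|u_\xi\|_2\le CR^sm(\xi),\qquad\|(1-S_K)u_\xi\|_2\le CK^{-s}m(\xi).
\end{equation}
Combining \eqref{fibre}, \eqref{wout} and \eqref{win},
\begin{equation}\label{high}
\Big(\sum_{|k|>K}|w\widehat{Pu}|^2(k,\xi)\Big)^{1/2}\le C(R/K)^sm(\xi).
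\end{equation}

\emph{Step 3: the gain from irregularity.} Now take $K=2R^{1+\kappa}$. We claim that
\begin{equation}\label{gain}
\|S_KM_\xi S_K\|_{L^2\to L^2}\le CR^{-\kappa/2}.
\end{equation}
We may assume $|\xi|\ge1$. Let $D$ average over dyadic cubes whose side $\ell$ is comparable to $R^{-1-2\kappa}$. Poincar\'e's inequality on each cube gives $\|(1-D)S_K\|\le CK\ell\le CR^{-\kappa}$. The adjoint $S_K(1-D)$ obeys the same bound. Moreover, by \eqref{irr},
\[
\|DM_\xi D\|=\max_Q|I_Q(\eta\xi,0)|\le C(\ell R^{1+3\kappa})^{-d/2}\le CR^{-\kappa/2}.
\]
These bounds prove \eqref{gain}. Split $u_\xi=S_Ku_\xi+(1-S_K)u_\xi$ in \eqref{fibre}. Using \eqref{wout}, \eqref{win}, \eqref{gain} and then \eqref{schoice}, we find
\[
\Big(\sum_{|k|\le K}|w\widehat{Pu}|^2(k,\xi)\Big)^{1/2}\le CR^s\big(R^{s-\kappa/2}+K^{-s}\big)m(\xi)\le CR^{-\kappa s}m(\xi).
\]
Adding \eqref{high} gives
\begin{equation}\label{all}
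\Big(\sum_k|w\widehat{Pu}|^2(k,\xi)\Big)^{1/2}\le CR^{-\kappa s}m(\xi).
\end{equation}
In particular $\|Pu\|\le C\|u\|$.

\emph{Step 4: compactness.} For real $t\ge1$ let $\Omega_t=\{R\le t,\ |k|\le2t^{1+\kappa}\}$. Use \eqref{all} where $R>t$, and \eqref{high} with $K=2t^{1+\kappa}$ where $R\le t$. This gives
\[
\|w\widehat{Pu}\|_{L^2(\Omega_t^c)}\le Ct^{-\kappa s}\|u\| .
\]
By (E1), the functions $\widehat{Pu}$ with $\|u\|\le1$ are uniformly bounded and equicontinuous on $\Omega_t$. The Arzel\`a--Ascoli theorem and the last display show that these $Pu$ form a relatively compact set.

If $u$ is a probability, then $|\widehat{Pu}|\le1$. So $\|Pu\|\le C(t^b+t^{-\kappa s}\|u\|)$ with $b=s+d(2+\kappa)/2$. Also $\|u\|\ge c$ by (E1). Choosing $t=\max(1,\|u\|)^{1/(b+\kappa s)}$ proves (E3) with $\theta=b/(b+\kappa s)$.
\end{proof}

\subsection{Sharpness and Further Properties}

\begin{theorem}\label{sharp}
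\textbf{The Range $\alpha<1$ is Optimal.}

Let $\nabla f$ be $\alpha$-H\"older with constant $K$, where $0<\alpha\le1$. Let $\mu$ be an invariant probability for gradient descent. If $\alpha<1$, then
\[
\|\nabla f\|_{L^2(\mu)}\le(K\eta^\alpha)^{1/(1-\alpha)}.
\]
If $\alpha=1$ and $K\eta<1$, then $\mu$ is carried by fixed points, and the iteration is not statistically chaotic.
\end{theorem}

\begin{proof}
The standard descent inequality reads $f\circ\mathcal L\le f-\eta|\nabla f|^2+K|\eta\nabla f|^{1+\alpha}$. Integrate it, and put $g=\|\nabla f\|_{L^2(\mu)}$. Invariance and Jensen's inequality give $g^2\le K\eta^\alpha g^{1+\alpha}$. This proves the first claim, and it forces $g=0$ in the second case. Applied to the average of the measures $\mu_i$, that would contradict (C3).
\end{proof}

A Lipschitz map needs at least order $\log(1/\delta)$ steps to make an error of size $\delta$ visible. Rough learning needs far fewer, and the transition is abrupt.

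\begin{theorem}\label{cutoff}
\textbf{The Sharp Time of Forgetting.}

Let $0<\alpha<1$, and let $\mathcal L$ be a plain iteration of an $\alpha$-rough field. Let $u_\delta$ be the uniform probability on a ball $B_\delta$ of radius $\delta$, and put
\[
t_\delta=\frac{\log\log(1/\delta)}{\log(1/\alpha)} .
\]
For each $0<\epsilon<1$, as $\delta\to0$ and uniformly in the centre of the ball,
\begin{gather*}
\max_{n\le(1-\epsilon)t_\delta}\operatorname{diam}\mathcal L^n(B_\delta)\to0,\\
\sup_{n\ge(1+\epsilon)t_\delta}\Big\|P^nu_\delta-\sum_iu_\delta(U_i)P^n\mu_i\Big\|_{1}\to0 .
\end{gather*}
\end{theorem}

\begin{proof}
Choose $a<\alpha$ with $(1-\epsilon)\log(1/a)<\log(1/\alpha)$. Since $\mathcal L$ is $a$-H\"older, induction gives $\operatorname{diam}\mathcal L^n(B_\delta)\le C\delta^{a^n}$ with $C$ independent of $n$. The first limit follows, because $a^{(1-\epsilon)t_\delta}\log(1/\delta)\to\infty$.

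For the second, choose $a,H$ in theorem \ref{plain} so that $(1+\epsilon/2)\log(1/\theta)>\log(1/\alpha)$. The measure $\sum_iu_\delta(U_i)\mu_i$ does not depend on this choice, since by \eqref{rate} it equals $\lim_nP^{n!}u_\delta$. We have $\|u_\delta\|\le C\delta^{-s}$. So $\|u_\delta\|^{\theta^k}$ stays bounded for $k=\lfloor(1+\epsilon/2)t_\delta\rfloor$. By \eqref{rate}, the supremum is at most $C\rho^{\epsilon t_\delta/2}$.
\end{proof}

The iteration of \cite{mg} starts at a rational point. Such points form a null set, so they need a separate argument.

\begin{theorem}\label{rational}
\textbf{All Rational Starts are Chaotic.}

Fix a smooth loss $f_0$, and fix $\varepsilon,\eta>0$ and $0<\alpha<1$. Consider gradient descent on $f_0+\varepsilon W_\alpha$. Almost surely, every rational point lies in the basin of an absolutely continuous physical measure of infinite entropy.
\end{theorem}

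\begin{proof}
By theorem \ref{main}, almost surely the physical measures of $\mathcal L$ are the averages of the $\mu_i$ over their cycles, and their basins have full measure. These averages are absolutely continuous and have infinite entropy.

Call $(f,x)$ good if $x$ lies in the basin of a physical measure for the loss $f$. The limit $\nu_{f,x}$ of the empirical measures is a Borel function on a Borel set. Goodness means $\operatorname{Leb}\{y:\nu_{f,y}=\nu_{f,x}\}>0$, so it is a Borel condition. The field $W_\alpha$ is stationary, and translating the loss translates the orbits. Hence the probability that $(\varepsilon W_\alpha,x)$ is good does not depend on $x$. By Fubini's theorem it equals one. Adding $f_0$ preserves null events (lemma \ref{wreg}), and the rational points are countable.
\end{proof}

Our last result concerns the example proposed in \cite{km}.

\begin{theorem}\label{brown}
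\textbf{The Brownian Path is a Chaotic Map.}

Let $B:\R\to\R$ be a two sided Brownian motion. Almost surely, for all large integers $J$, the path $B$ maps $X=[-J,J]$ into itself and satisfies (C1)--(C5) there.
\end{theorem}

\begin{proof}
The invariance follows from $B(t)=o(|t|)$ as $|t|\to\infty$. For times $t_1,\dots,t_{2p}$ we have
\[
\sum_i(-1)^iB(t_i)=\int S\,dB,\qquad S(t)=\sum_{t_i>t}(-1)^i .
\]
Suppose that some $t_i$ has distance at least $r$ from the others. The integer valued function $S$ jumps by one at $t_i$, so $|S|\ge1$ on an interval of length $r$. The variance $\int S^2$ is then at least $r$.

Let $\tau$ be the $1$-periodic function equal to $x$ on $[-\frac14,\frac14]$ and to $\frac12-x$ on $[\frac14,\frac34]$. It has constant slope $\pm1$ on each dyadic interval of length $1/4$. Therefore $Y(x)=B(4J\tau(x))/(4J)$ is $\frac12$-nondeterministic. It also lies in $C^a$ for all $a<1/2$. By lemma \ref{lndirr}, $-Y$ is almost surely $\frac12$-rough for every $J$. By theorem \ref{main} with $A=0$ and $\eta=1$, the circle map $Y$ is statistically chaotic.

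For large $J$ its image lies in $[-\frac14,\frac14]$, where it is a rescaled copy of $B$. Since $Y(\frac12-x)=Y(x)$, each basin meets this interval in positive measure. Thus (C1)--(C5) pass to the restriction.
\end{proof}

\section{Roughness and Machine Learning -- A Summary}\label{summary}

\begin{enumerate}
\item The failure to converge described in \cite{mg} occurs for almost every rough loss and almost every start. Suppose that a datum is accepted on one open set of parameters and rejected on another, and that $\mu_i$ charges both. Then its label changes infinitely often along every orbit in $U_i$. A smaller constant learning rate confines gradient descent to smaller gradients (theorem \ref{sharp}), but it never removes the chaos (theorem \ref{main}).

\item Individual runs cannot be reproduced from approximate data. For a plain iteration with $\alpha>0$, knowing $b$ digits of the initial condition allows prediction for only about $\log b/\log(1/\alpha)$ steps (theorem \ref{cutoff}). The statistics of a typical run, however, are drawn from a finite list.

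\item Measure and category give opposite answers. A Baire generic continuous self map of $\T^d$ has no physical measure \cite{aa}. A prevalent one has finitely many, and their basins have full measure.

\item The theorems concern typical rough rules. They do not decide the behaviour of a particular finite network, or of the smooth losses in \cite{kt}, and they do not cover adaptive methods. We have replaced the countable class of computable rules by a function space, for the reason given in section \ref{intro}. We make no claim about the statements on self similarity in \cite{mg}.
\end{enumerate}

\appendix
\section{Definitions and Tools Used}\label{app}

\begin{definition}\label{prev}
\textbf{Prevalence \cite{hsy}.}

A Borel subset $S$ of a Banach space is prevalent if some compactly supported Borel probability $\lambda$ satisfies $\lambda\{y:g+y\in S\}=1$ for every $g$ in the space. We say that $\lambda$ witnesses this. Supersets of prevalent sets are also called prevalent.
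\end{definition}

Prevalent sets are dense, and countable intersections of them are prevalent. In finite dimensions they are the sets of full Lebesgue measure \cite{hsy}.

\begin{definition}\label{basin}
\textbf{Basin and Physical Measure.}

The basin of a probability $\mu$ under $T$ is the set of $z$ whose empirical measures $\frac1n\sum_{k<n}\delta_{T^kz}$ converge weakly to $\mu$. The measure is physical if its basin has positive Lebesgue measure.
\end{definition}

\begin{definition}\label{entropy}
\textbf{Entropy.}

The entropy of a $T$-invariant probability $\mu$ is the supremum, over finite Borel partitions $\mathcal Q$, of $\lim_n-\frac1n\sum_Z\mu(Z)\log\mu(Z)$. Here $Z$ runs over the cylinders $\bigcap_{j<n}T^{-j}Q_j$ with $Q_j\in\mathcal Q$.
\end{definition}

The entropy of $T^k$ is $k$ times that of $T$.

\begin{definition}\label{matern}
\textbf{The Random Loss.}

For $0<h<1$ put $\sigma=1+h+d/2$. With independent standard normal variables $a_k,b_k$, let
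\[
W_h(x)=\sum_{k\in\Z^d}(1+|k|^2)^{-\sigma/2}\big(a_k\cos(2\pi k\cdot x)+b_k\sin(2\pi k\cdot x)\big).
\]
\end{definition}

\begin{lemma}\label{wreg}
\textbf{Basic Properties of the Random Loss.}

The field $W_h$ is stationary, and almost surely it lies in $C^{1,a}$ for all $a<h$. If $f_0$ is smooth and $\varepsilon>0$, the laws of $\varepsilon W_h$ and $f_0+\varepsilon W_h$ have the same null sets.
\end{lemma}

\begin{proof}
The covariance depends only on $x-y$. The differentiated series satisfies
\[
\mathbb E|\nabla W_h(x)-\nabla W_h(y)|^2\le C\sum_{k\ne0}|k|^{-d-2h}\min(1,|k|^2|x-y|^2)\le C|x-y|^{2h}.
\]
Kolmogorov's continuity criterion for Gaussian fields gives the regularity. The last claim is the Cameron--Martin theorem, since the Cameron--Martin space of $W_h$ is the real Sobolev space $H^\sigma$.
\end{proof}

The passage from spectral information to physical measures is well known, see \cite{bkl,bg}. We prove the version we need in full, including the conclusions on entropy and on the rate.

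\begin{theorem}\label{criterion}
\textbf{A Criterion for Statistical Chaos.}

Let $\mathcal L$ and $X$ be as in definition \ref{li}, and suppose that preimages of Lebesgue null sets are null. Let $E$ be a Banach space of complex distributions supported in $X$. Suppose that there are $C,M,\gamma>0$ and $0<\theta<1$ such that:
\begin{enumerate}
\item[(E1)] For $u\in E$ and test functions $\varphi$, we have $\|\varphi u\|+|u(\varphi)|\le C\|\varphi\|_{C^M}\|u\|$. A test function supported in $X$ belongs to $E$, with $\|\varphi\|\le C\|\varphi\|_{C^M}$.
\item[(E2)] The $x$-marginal of a positive measure $u\in E$ is absolutely continuous, and gives mass at most $C\ell^\gamma\|u\|$ to each ball of radius $\ell\le1$.
\item[(E3)] $P$ maps bounded sets of measures in $E$ to relatively compact subsets of $E$. For probabilities $u\in E$ we have $\|Pu\|\le C\|u\|^\theta$.
\end{enumerate}
Then $\mathcal L$ is statistically chaotic. Moreover, for absolutely continuous probabilities $u\in E$ and $n\ge k\ge0$,
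\begin{equation}\label{rate}
\Big\|P^nu-\sum_iu(U_i)P^n\mu_i\Big\|\le C\rho^{n-k}\|u\|^{\theta^k}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the spectrum.} Let $F_0$ be the linear span of the positive measures in $E$, and let $F$ be its closure. Multiplication by test functions preserves $F$, and $P$ extends from $F_0$ to a compact operator on $F$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus at least one. Its range $F_1=\Pi F_0$ has finite dimension, and $\|P^n(1-\Pi)\|\le C\rho^n$ for some $0<\rho<1$.

For $u\in F_0$ and a test function $\psi$, the numbers $(P^nu)(\psi)$ are bounded. Hence so are the numbers $(P^n\Pi u)(\psi)$. Test functions separate the points of $F_1$, so the powers of $P$ are bounded on $F_1$. Thus $P$ is diagonalisable there, with eigenvalues of modulus one. Choose $n_j\to\infty$ such that the $n_j$-th powers of all these eigenvalues tend to $1$. Then $P^{n_j}\to\Pi$ in norm. Consequently $\Pi$ sends positive measures to positive measures of the same mass.

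\emph{Step 2: the measures.} The probabilities in $F_1$ form a nonempty compact convex set $\Delta$ that spans $F_1$. The operator $P$ is an affine bijection of $\Delta$, with inverse $\lim_jP^{n_j-1}$. Let $\mu$ be an extreme point of $\Delta$. For a test function $0\le\varphi\le1$, we can write $\mu=\Pi(\varphi\mu)+\Pi((1-\varphi)\mu)$ with both terms positive. Extremality gives
\begin{equation}\label{extreme}
\Pi(\varphi\mu)=\mu(\varphi)\,\mu .
\end{equation}
By linearity this holds for all test functions. Hence $\mu(\varphi\cdot\psi\circ\mathcal L^{n_j})\to\mu(\varphi)\mu(\psi)$, and by density the same is true for all $\varphi\in L^1(\mu)$.

Suppose that two extreme points $\mu,\mu'$ dominate a common positive measure $\nu\ne0$. Then $\nu(\psi\circ\mathcal L^{n_j})$ tends both to $\nu(X)\mu(\psi)$ and to $\nu(X)\mu'(\psi)$, so $\mu=\mu'$. Distinct extreme points are therefore mutually singular, and hence linearly independent. They form a finite basis $(\mu_i)$ of $F_1$, which $P$ permutes. Let $N$ be the order of this permutation, and put $T=\mathcal L^N$. Then
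\begin{equation}\label{gap}
\|P^{Nn}-\Pi\|\le C\rho^n .
\end{equation}
Now (C2) follows from \eqref{extreme}, \eqref{gap} and (E1).

\emph{Step 3: the basins.} Let $u\in F$ be a probability, and write $\Pi u=\sum_ic_i\mu_i$. Fix real test functions $\psi_1,\dots,\psi_q$. For $0=k_0\le k_1\le\dots\le k_q$, the integral of $\prod_l\psi_l\circ T^{k_l}$ against $u$ is the total mass of
\[
\psi_qP^{N(k_q-k_{q-1})}\cdots\psi_1P^{Nk_1}u .
\]
Replace each power of $P$ by $\Pi$, and use \eqref{gap} and \eqref{extreme}. This gives
\begin{equation}\label{multi}
\int\prod_l\psi_l\circ T^{k_l}\,du=\sum_ic_i\prod_l\mu_i(\psi_l)+O\Big(\sum_l\rho^{k_l-k_{l-1}}\Big).
\end{equation}

Put $A_n\psi=\frac1n\sum_{k<n}\psi\circ T^k$. For $n'\ge n$, the case $q=2$ gives
\[
\int A_n\psi\,A_{n'}\psi\,du=\sum_ic_i\mu_i(\psi)^2+O(1/n).
\]
So $A_n\psi$ converges in $L^2(u)$, with squared error $O(1/n)$. It therefore converges almost everywhere along the squares. Since $\psi$ is bounded, it then converges along all $n$. Using a countable dense family of $\psi$, we see that the empirical measures of $u$-almost every $z$ converge to a probability $\nu_z$. Averaging \eqref{multi} over all times gives
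\[
\int\prod_l\nu_z(\psi_l)\,du(z)=\sum_ic_i\prod_l\mu_i(\psi_l).
\]
Apply the Stone--Weierstrass theorem on the compact space of probabilities on $X$. It shows that $\nu_z$ has the law $\sum_ic_i\delta_{\mu_i}$. In other words $c_i=u(U_i)$, and the $U_i$ cover $u$-almost all of $X$.

Take $u$ smooth and positive in the interior of $X$. Then the $U_i$ cover Lebesgue almost all of $X$. If $P\mu_i=\mu_j$, then $U_i\subseteq\mathcal L^{-1}U_j$, so $U_j$ has positive Lebesgue measure whenever $U_i$ has. We discard the $\mu_i$ with null basins; the others are still permuted. With (E2), this proves (C1).

Multiplying two instances of \eqref{multi} gives the same formula for $T\times T$, $u\otimes u$ and the measures $\mu_i\otimes\mu_j$, with observables $\psi_l\otimes\psi_l'$. Such observables span a dense subspace of $C(X\times X)$. The preceding argument shows that almost every pair lies in the basin of some $\mu_i\otimes\mu_j$. The marginals identify $i$ and $j$, which proves (C4).

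\emph{Step 4: the rate.} Iterating (E3), and using homogeneity, gives
\begin{equation}\label{iterate}
\|P^ku\|\le C\|u\|^{\theta^k}u(X)^{1-\theta^k}
\end{equation}
for positive $u\in E$, with $C$ independent of $k$. For an absolutely continuous probability $u$, the discarded measures have coefficient zero in $\Pi u$. So the left side of \eqref{rate} equals $\|P^{n-k}(1-\Pi)P^ku\|$, and \eqref{rate} follows.

Now take $k=\lceil\log\log(3+\|u\|)/\log(1/\theta)\rceil$. Then $\|u\|^{\theta^k}\le\exp(1)$ and $\rho^{-k}\le C(\log(3+\|u\|))^C$. If $Nn\ge k$, (C5) follows from \eqref{rate} and (E1). If $Nn<k$, it follows from the trivial bound $2\|\psi\|_\infty$, since $\rho^{n-k}\ge1$.

\emph{Step 5: the entropy.} Fix a multiple $t$ of $N$ with $\gamma(1-\theta^t)-M\theta^t\ge\gamma/2$. Partition $X$ according to the dyadic cube $Q$, of small side $\ell$, that contains $x$. Choose smooth functions $\varphi_Q(x)$ with $1_Q\le\varphi_Q\le1$, supported in a ball of radius $C\ell$, and with $\|\varphi_Q\|_{C^M}\le C\ell^{-M}$. For positive $u\in E$, conditions (E1), (E2) and \eqref{iterate} give
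\[
\|P^t(\varphi_Qu)\|\le C\big(\ell^{-M}\|u\|\big)^{\theta^t}\big(\ell^\gamma\|u\|\big)^{1-\theta^t}\le C\ell^{\gamma/2}\|u\| .
\]
The $\mu_i$-measure of the cylinder $(Q_0,\dots,Q_{n-1})$ for $\mathcal L^t$ is at most the mass of
\[
P^t\varphi_{Q_{n-1}}\cdots P^t\varphi_{Q_0}\mu_i ,
\]
and this is at most $C(C\ell^{\gamma/2})^n$. So the entropy of $\mu_i$ for $\mathcal L^t$ is at least $\frac\gamma2\log(1/\ell)-C$, with $C$ independent of $\ell$. Letting $\ell\to0$ proves (C3).
\end{proof}

\end{document}
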